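\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\begin{document}

\title{Traps, tree growth and the complexity peak:\\
DPLL with random splitting is not hardest at the 3-Satisfiability threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backtracking search on random 3-Satisfiability is commonly expected to be slowest at the satisfiability threshold, $\alpha_C\simeq 4.267$ clauses per variable. We prove that, as the number $N$ of variables goes to infinity, this is false for a standard form of the DPLL procedure: unit propagation, and splitting on a uniformly random literal drawn anew at each node. For every ratio in some interval just above $8/3$, the search visits at least $2^{0.15N}$ nodes with high probability. For every ratio $\alpha\ge 4.25$, it visits at most $2^{0.145N}$. The harder instances are thus typical satisfiable formulas, far below threshold. On them the search enters an unsatisfiable subproblem whose contradiction can be confined to $0.34\%$ of the variables, and then enumerates assignments of the others.
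\end{abstract}

\noindent PACS Numbers: 05.10, 05.70, 89.80
\bigskip

Take $N$ Boolean variables and $M=\lfloor\alpha N\rfloor$ clauses, drawn independently and uniformly among the $8\binom N3$ disjunctions of three literals on distinct variables. The random 3-Satisfiability (3-SAT) problem asks whether the resulting formula $F$ has a solution, that is, an assignment making every clause true. We say that an event holds with high probability (w.h.p.) if its probability tends to one as $N\to\infty$ at fixed $\alpha$.

The DPLL procedure \cite{DLL} answers the question by exploring partial assignments. Call a partial assignment \emph{closed} if every clause has a true literal or at least two unassigned variables. (These are the valid partial assignments of \cite{MMW}.) Let $\sigma$ be closed and let $\ell$ be a literal on an unassigned variable. Unit propagation finds the smallest closed extension $\sigma[\ell]$ of $\sigma\cup\{\ell\}$, or finds that there is none; in the latter case $\ell$ is \emph{failed}. DPLL starts from the empty assignment. At a node $\sigma$ it halts if $\sigma$ satisfies $F$. Otherwise it splits on a literal $\ell$: it searches below the left child $\sigma[\ell]$, then below the right child $\sigma[\bar\ell]$, skipping failed literals. Throughout, we use the Unit Clause (UC) rule \cite{CF,Mon}: $\ell$ is uniform among the literals on all unassigned variables, with fresh randomness at each node. The complexity $Q$ is the number of nodes visited.

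The formula is w.h.p.\ satisfiable below, and unsatisfiable above, the threshold $\alpha_C=4.26678\ldots$, whose value was recently established by Achlioptas and Vorobyev \cite{AV}. Experiments place the peak of typical complexity at $\alpha_C$ \cite{Exp}. Cocco and Monasson \cite{CM,CM2} gave a heuristic theory of this easy-hard-easy pattern. In it, the search follows a trajectory in the phase diagram of formulas with 2- and 3-clauses, and a refutation tree grows until its trajectory meets a halt line. On the rigorous side, the expected size of the complete UC tree is known \cite{Mon}. Exponential lower bounds below threshold were proved for $\alpha\ge3.81$ in \cite{ABM}, and later for $\alpha>2.78$ in the case of ordered splitting \cite{AM}. They do not compare the exponents at different ratios. Rare and very hard instances have been observed at low ratios \cite{Rare}. For graph colouring, Jia and Moore \cite{JM} proved that a small undetected obstruction causes exponential backtracking with positive probability.

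This letter shows that, for DPLL-UC on 3-SAT, such an effect can be typical and can exceed the complexity at threshold.

\begin{theorem}
There is $\alpha_1\in(8/3,3)$ such that DPLL with the UC rule behaves as follows.
\begin{enumerate}
\item[(i)] For every $\alpha\ge4.25$, w.h.p.\ $Q\le2^{0.145N}$.
\item[(ii)] For every $\alpha\in(8/3,\alpha_1)$, w.h.p.\ $Q\ge2^{0.15N}$.
\end{enumerate}
Probabilities refer to the formula and to the choices of the algorithm.
\end{theorem}

The range in (i) contains a neighbourhood of $\alpha_C$ and the whole unsatisfiable phase. The formulas in (ii) are w.h.p.\ satisfiable, and another simple heuristic solves them in polynomial time \cite{FS}. We first set up the trajectory of a branch, then treat the ratios near and above threshold, and finally the ratios just above $8/3$.

\medskip

The \emph{complete tree} is obtained by splitting at every node that has an unassigned variable, without halting at solutions. DPLL visits an initial segment of it in depth-first order. The \emph{address} of a node is its sequence of left and right turns. We attach to each address an independent uniform ordering of the $2N$ literals, and split on the first unassigned one. These orderings are called the coins.

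The tree below a node $\sigma$ can also be grown layer by layer, in the spirit of \cite{CM}. Build a full binary tree of partial assignments with root $\sigma$. At each vertex, draw a variable uniformly among those which the vertex leaves unassigned, and give it both values, without propagation. Call a vertex \emph{alive} if it has a closed extension, and map it to the smallest one. Drawing a variable already fixed by propagation changes nothing, and any other draw is a UC split. The image of the alive vertices therefore has the law of the set of nodes below $\sigma$. Alive vertices in the same layer have distinct images.

In the \emph{Poisson model}, each possible clause occurs independently a Poisson number of times, with mean
\[
\nu=\frac{\alpha N}{8\binom N3}=\frac{3\alpha}{4N^2}\bigl(1+O(1/N)\bigr).
\]
Conditioning on $M$ clauses, an event of probability $\Theta(N^{-1/2})$, gives back $F$. Hence an event of \emph{overwhelming} probability, meaning $1-e^{-\Omega(N)}$, keeps this property when we pass from the Poisson model to $F$. The residual formula of a node is obtained by deleting satisfied clauses and false literals. Let $\Phi_T$ be the random formula on $N-T$ variables in which all multiplicities are independent Poisson variables, of mean $T\nu$ for each 2-clause and $\nu$ for each 3-clause.

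\begin{lemma}\label{local}
Let $\sigma$ assign $T$ variables. Whether $\sigma$ is the node at a given address depends only on the coins and on the clauses with at least two variables in $\sigma$. Given that it is, its residual formula in the Poisson model has the law of $\Phi_T$.
\end{lemma}

\begin{proof}
Given the coins, the event is determined by knowing which restrictions of $\sigma$ are closed. A clause with two variables outside $\sigma$ has no effect on this. When $\sigma$ is closed, its residual formula comes from such clauses only.
\end{proof}

At depth $t=T/N$, the ratio of 2-clauses to variables in $\Phi_T$ is asymptotically
\[
\rho_0(t)=\tfrac32\alpha\,t(1-t).
\]
This is also the mean number of literals directly implied by a given literal. For $\alpha<8/3$, $\rho_0$ stays below one, and the first branch reaches a solution with probability bounded away from zero \cite{CF}. For $\alpha>8/3$, the trajectory crosses the line $\rho_0=1$ at a depth $t_0<1/2$.

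\medskip

Near and above threshold, we bound the whole complete tree. Its expected size is too large for our purpose, because atypical formulas with many solutions dominate the mean. We therefore bound most of the deepest nodes through the partition function
\[
Z=\sum_{\xi\in\{0,1\}^N}500^{-\#\{\text{clauses violated by }\xi\}}.
\]

\begin{lemma}\label{RS}
At $\alpha=4.25$, w.h.p.\ $\ln Z\le0.0904N$.
\end{lemma}

\begin{proof}
Let $w=0.998$, and let $\mu_1,\mu_2,\mu_3$ be independent and uniform on $\{0.15,0.85\}$. Put $L=-\ln(1-w\mu_1\mu_2)$. Let $Y$ be the sum of a Poisson$(3\alpha)$ number of independent copies of $\pm L/2$, with fair signs. The replica-symmetric bound of Franz and Leone \cite{FL}, in the form of \cite[Theorem 1]{PT}, states that
\begin{equation}\label{eq:RS}
\tfrac1N\E\ln Z\le\ln2-\tfrac32\alpha\,\E L+\E\ln\cosh Y-2\alpha\,\E\ln(1-w\mu_1\mu_2\mu_3)+o(1).
\end{equation}
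That theorem is stated for even clause length $p$. Parity is used only in its equation (2.13), to get $x^p-pxy^{p-1}+(p-1)y^p\ge0$. For SAT the arguments $x,y$ are nonnegative, so the proof applies to $p=3$. The model in \cite{PT} has a Poisson number of clauses and allows repeated variables, which changes $\E\ln Z$ by $O(\sqrt N)$.

For all real $y$,
\begin{equation}\label{eq:cosh}
\ln\cosh y\le\frac{y^2}{2\pi}+\sum_{k\ge1}\frac{1-\cos ky}{k\sinh(\pi k/2)}.
\end{equation}
Indeed, both sides vanish with their first derivatives at $0$. By Poisson summation, the second derivative of the right side is $\sum_{j\in\mathbb Z}\cosh^{-2}(y+2\pi j)\ge\cosh^{-2}y$.

Now $\E Y^2=\frac34\alpha\,\E L^2$ and $\E\cos kY=\exp\{-3\alpha\,\E[1-\cos(kL/2)]\}$. Table~1 lists the resulting terms, whose sum is below $0.0904$. Changing one clause changes $\ln Z$ by at most $\ln500$, so Azuma's inequality concludes the proof.
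\end{proof}

\begin{proof}[Proof of part (i)]
Let $\bar Q(F)$ be the size of the complete tree, averaged over the coins. The mean number $a_j(F)$ of alive vertices in layer $j$ equals $\binom Nj^{-1}$ times the number of assignments of $j$ variables that have a closed extension. It can only decrease when clauses are added, and $\max_ja_j\le\bar Q\le\sum_ja_j$. Since $0.145\ln2>0.1005$, Markov's inequality reduces the claim to showing that $\bar Q\le e^{0.1004N+o(N)}$ w.h.p.\ at $\alpha=4.25$.

Let $Q_T$ count the nodes with $T=tN$ assigned variables. In the Poisson model of any ratio $\alpha'$ we have the following form of the annealed estimate of \cite{Mon}:
\begin{equation}\label{eq:ann}
\E Q_T\le\exp\Bigl\{N\Bigl[t\ln2-\frac{\alpha'}8(3t^2-2t^3)\Bigr]+O(1)\Bigr\}.
\end{equation}
To see this, note that $2^{N-T}Q_T$ counts the full assignments $\xi$ extending such a node. Fix $\xi$, and split the formula into the independent parts $F^+$ and $F^-$ satisfied and violated by $\xi$. If $\sigma\subset\xi$ is a node, no clause of $F^-$ has two variables in $\sigma$. By Lemma~\ref{local}, $\sigma$ is then a node for $F^+$. For $F^+$ there is at most one node $\sigma\subset\xi$ with $T$ variables, and it is independent of $F^-$. So $\xi$ is counted with probability at most $\exp\{-\nu[\binom T3+\binom T2(N-T)]\}$, with $\nu$ taken at ratio $\alpha'$. This gives \eqref{eq:ann}.

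For $t\le7/8$, take $\alpha'=\alpha$. The bracket in \eqref{eq:ann} has one local maximum, of value $0.0934\ldots$ at $t=0.3196\ldots$, and it equals $0.0980\ldots$ at $t=7/8$. These depths contribute at most $e^{0.099N}$ to $\E\bar Q$.

For $x=1-t<1/8$, let $X(\sigma)$ be the number of residual clauses. Call $\sigma$ light if $X(\sigma)\le c(x)N$, where $c(x)=0.0064+0.446x$, and heavy otherwise. A uniform extension of $\sigma$ violates at most $X(\sigma)/4$ clauses on average. By Jensen's inequality, the extensions of a light node contribute at least $2^{xN}500^{-c(x)N/4}$ to $Z$. Nodes with the same $T$ have disjoint sets of extensions. On the event of Lemma~\ref{RS}, the number of light nodes at each depth is thus at most
\[
\exp\bigl\{N\bigl[0.0904-x\ln2+\tfrac14c(x)\ln500\bigr]\bigr\}\le e^{0.1004N}.
\]

Heavy nodes have $x>0$. For them take $\alpha'=8\alpha/7$. Conditioning on $M$ clauses now costs a factor $\exp\{N[\alpha/7-\alpha\ln(8/7)]+o(N)\}$. By Lemma~\ref{local}, $X$ is Poisson with mean at most $\frac32\alpha'x^2N(1+O(1/N))$. Together with \eqref{eq:ann}, this shows that, for $u=1/(8x)>1$ and the formula $F$,
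\[
\frac1N\ln\E\sum_\sigma u^{X(\sigma)}\le(1-x)\ln2-\alpha\ln\tfrac87+\tfrac\alpha7x^2(12u-9)+o(1),
\]
where the sum is over nodes with $T$ variables. The expected number of heavy nodes is therefore at most $e^{NA(x)+o(N)}$, with
\[
A(x)=0.12564+0.2176x-5.46x^2+c(x)\ln(8x).
\]
This function is concave, since $A''=-10.92+0.446/x-0.0064/x^2<0$. Moreover $A(1/64)<0.09991$ and $-0.025<A'(1/64)<0$. Its tangent at $1/64$ gives $A<0.1004$ on $(0,1/8)$. Summing over $T$ and applying Markov's inequality proves (i).
\end{proof}

\medskip

Just above $8/3$, the tree is large for a different reason. Fix
\[
b=0.0034,\qquad h=0.1195.
\]
Call a residual formula \emph{rich} if there is a set $S$ of at most $bN$ variables such that at least $e^{hN}$ closed assignments leave exactly $S$ unassigned. A rich formula may be unsatisfiable, but the search can go very deep into it so long as it avoids $S$. We show in turn that rich formulas have large trees, that residual formulas are rich, and that DPLL enters an unsatisfiable one.

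\begin{lemma}\label{tree}
If the residual formula of a node is rich, the complete tree below it has at least $2^{0.15N}$ nodes with probability $e^{-o(N)}$ over the coins, uniformly in the formula.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the family of closed assignments, $m$ the number of variables each assigns, and $H=\ln|\mathcal T|$. Then $hN\le H\le m\ln2$. Grow the tree in layers, and let $\phi(v)$ be the fraction of $\mathcal T$ extending the vertex $v$. The first $j$ draws on a branch avoid $S$ with a probability $p_j\ge(1-j/m)^{bN}$. Put $J=\lfloor(1-b/h)m\rfloor$. Since $-b\ln(1-y)\le hy$ for $0\le y\le1-b/h$,
\begin{equation}\label{eq:pj}
p_j\ge e^{-Hj/m}\quad(j\le J),\qquad p_J\ge(b/h)^{bN}.
\end{equation}
Choose layers $0=j_0<\dots<j_K=J$, with $K$ and all gaps $O(\sqrt N)$. Call a vertex of layer $J$ good if, for each $k$, its ancestor $v_k$ in layer $j_k$ satisfies $0<\phi(v_k)\le e^{k-Hj_k/m}$. Good vertices are alive. Let $W$ be the sum of $\phi$ over them.

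Follow a uniform $\tau\in\mathcal T$ down the tree, and condition on its first $J$ draws avoiding $S$. Given $v_k$, the assignment $\tau$ is uniform on a family whose size has logarithm $H_k=H+\ln\phi(v_k)$. Han's inequality \cite{Han} says that a uniform subset containing a given fraction of the coordinates carries, on average, at least that fraction of the entropy. Hence
\[
\E[H_{k+1}\mid v_k]\le H_k\,\frac{m-j_{k+1}}{m-j_k}.
\]
By Markov's inequality, $H_{k+1}$ is at most the right side plus one with probability at least $1/(N+1)$. If this happens for all $k$, the branch is good. So $\E W\ge p_Je^{-o(N)}$.

Now fix $\tau$ and a good branch for it, and take an independent $\tau'$. The last layer shared by the two branches is $j$ with probability at most $e^{-Hj/m+o(N)}$. If $j<J$, the draws for $\tau'$ from layer $j+1$ on are new, and avoid $S$ with probability $p_J/p_{j+1}$. Summing over $j$ and using \eqref{eq:pj},
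\[
\E W^2\le p_Je^{o(N)}\,\E W\le e^{o(N)}(\E W)^2.
\]
By the Paley--Zygmund inequality, $W\ge\E W/2$ with probability $e^{-o(N)}$. Each good vertex has $\phi\le e^{-(h-b)N+o(N)}$, so there are then at least $\exp\{N[h-b-b\ln(h/b)]-o(N)\}$ of them. Finally, $h-b-b\ln(h/b)>0.10399>0.15\ln2$.
\end{proof}

The next lemma is the main step. Unit propagation cannot cross the line $\rho_0=1$ without contradictions. We absorb each of them by leaving a path of variables unassigned. This creates new constraints and further contradictions, and we must show that the process dies out while $S$ is still small.

\begin{lemma}\label{rich}
There is $\alpha_1\in(8/3,3)$ such that, for $8/3\le\alpha\le\alpha_1$, the formula $\Phi_T$ is rich with overwhelming probability, uniformly in $T\le N/2$.
\end{lemma}

\begin{proof}
\emph{The procedure.} View $\Phi_T$ as the residual of the Poisson formula under a fixed assignment of $T$ variables, after discarding the clauses that contain two or more of them. Each variable will be \emph{set}, \emph{starred} or \emph{fresh}. Initially these $T$ variables are set and the others are fresh. Starred variables are never assigned.

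A \emph{request} is a clause made of a false literal, a literal on a starred variable, and a fresh literal, which is said to be requested. A literal is \emph{blocked} if its negation is requested. The \emph{successors} of a fresh literal $\ell$ are the fresh literals $p$ in clauses $f\vee\bar\ell\vee p$ with $f$ false. The procedure runs in rounds, and these terms refer to the state at the start of the round.

A round starts from a requested literal if there is one. Otherwise it starts from a literal on a fresh variable, and is called \emph{free}. It explores successors depth first. A blocked literal is \emph{marked} when visited, and other literals may be marked at random, as specified below. The round ends as soon as one of the following occurs, with priority to (a).
\begin{enumerate}
\item[(a)] A clause other than those followed contains two visited variables, or there have been $N^{1/4}$ visits. All visited variables are starred.
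\item[(b)] A marked literal is visited. The variables on the path from the root to it, ends included, are starred. The other visited literals are made true.
\item[(c)] The exploration is complete. All visited literals are made true.
\end{enumerate}

The set variables always form a closed assignment. Indeed, let $\ell$ be made true in (b) or (c). Then $\ell$ is not blocked, and all its successors are made true. Take a clause with two false literals, one of them $\bar\ell$. If it was followed, it contains a successor of $\ell$. Otherwise it has just one visited variable, so its second false literal is old. Its third literal is not false, by closedness before the round. It is not starred, since $\ell$ is not blocked. It is not fresh, since the clause was not followed. So it is true.

\emph{One round.} At each visit we examine the clauses containing the visited variable and another variable that is non-fresh or already visited. If the third variable is fresh and unvisited, we keep its literal hidden. Choices among such clauses are made using independent random labels. Given what has been revealed, the hidden literals, including all requested ones, are independent and uniform on the unvisited fresh variables. Unexamined clauses keep their Poisson law.

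At the start of a round, let there be $(1-z)N/2$ fresh variables, $\beta N/2$ starred variables and $R=rN/2$ requests. Initially $z=2T/N-1\le0$ and $\beta=r=0$. Put
\[
\rho=\tfrac{3\alpha}8\bigl[1-z^2-\beta(1-z)\bigr],\qquad\psi=\tfrac{3\alpha}8\,2\beta(1-z).
\]
A visit to $\ell$ finds independent Poisson numbers of clauses $f\vee\bar\ell\vee p$, $f\vee\ell\vee p$ and $s\vee\bar\ell\vee p$, where $f$ is false, $s$ starred and $p$ fresh. Up to $o(1)$, their means are $\rho$, $\rho$ and $\psi$. The visit also meets $r/(1-z)+o(1)$ old requests on average, not counting the one that supplied the root. It finds $\ell$ blocked with probability at most $1-e^{-r/(2(1-z))}+o(1)$.

Let $V$ and $D$ be the numbers of variables visited and starred in the round. We shall keep $1-z$ bounded below and $r$ bounded above. Also, either $\rho$ will be bounded away from one from below, or the marking probability will be bounded away from zero. Then $V$, $D$ and the change $\Delta R$ have uniformly exponential tails. Case (a) has probability $o(1)$ and contributes $o(1)$ to their means.

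Outside case (a), old requests on visited variables disappear. New requests come from the successor clauses, except for the $V-1$ that were followed, from the clauses $f\vee\ell\vee p$ with $\ell$ starred, and from the clauses $s\vee\bar\ell\vee p$. For a round that is not free, Wald's identity gives
\begin{equation}\label{eq:drift}
\E\Delta R\le\Bigl(\rho+\psi-1-\frac r{1-z}\Bigr)\E V+\rho\,\E D+o(1).
\end{equation}
Expectations in this proof are conditional on the earlier rounds.

We use Bernstein's inequality for martingales in the following form. Fix $\epsilon>0$. With overwhelming probability, on every interval of rounds, the sum of any of these increments is within $\epsilon N$ of the sum of its conditional means. The same holds with bounded predictable weights. We apply this up to the first violation of a bound that we are claiming.

\emph{The three phases.} Phase 1 lasts while $z<-\zeta$, and may be empty. Phase 2 lasts until $z$ reaches a value $z_1\in(0.27,0.28)$. Phase 3 lasts until $z$ reaches $1-\zeta'$, and all remaining variables are then starred. In phases 1 and 2, a free round starts from the positive literal. The constants below are chosen in the order $\eta$, $\zeta'$, a partition of $[0.28,1-\zeta']$, $\varepsilon_3$, $z_1$, $d$, $\zeta$, $\alpha_1$, $\varepsilon_1$. Each is as small, as fine, or as close to its limit as the earlier ones require.

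In phase 1 only blocked literals are marked. Take $\alpha_1$ with $\frac38\alpha_1(1-\zeta^2)<1$, so that $\rho$ is bounded away from one. While $r\le\varepsilon_1$, a visit is marked with probability $O(\varepsilon_1)$. Thus $\E D$, $\beta$ and $\psi$ are $O(\varepsilon_1)$, and \eqref{eq:drift} is negative whenever $R>0$. With overwhelming probability, $r\le\varepsilon_1$ and $\beta=O(\varepsilon_1)$ throughout the phase.

\emph{The critical phase.} For a small $\eta>0$, define
\[
P(z)=\eta+\frac z2-\frac{7z^2}4,\qquad B(z)=\int_0^zP,\qquad q(z)=\frac{\eta^2}2+B(z)-\frac{z^3}3+\frac{z^4}{12}.
\]
We arrange that $\beta$ follows $B$ and that $r$ stays below $q$. At $\eta=0$ we have $q=z^2(3-11z+z^2)/12$. So for small $\eta$, the first positive zero of $q$ lies in $(0.27,0.28)$. Take $z_1$ just before it, with $q(z_1)<\varepsilon_3/2$. Then $q$ and $P$ are positive on $[0,z_1]$.

In phase 2 we add random marks, so that each visit is marked with conditional probability exactly
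\[
\lambda=1-(1-P)e^{\rho P},\qquad P=P(z).
\]
Consider a Poisson$(\rho)$ branching tree with independent marks of probability $\lambda>0$. The probability that it contains a mark is the unique root in $[0,1]$ of $1-y=(1-\lambda)e^{-\rho y}$, namely $P$. Exploration stops at the first mark, so $\lambda\E V=P$. Decomposing at the root gives $\E D=P+(P-\lambda)\E D/P$, whence $\E D=P^2/\lambda$. For the actual round, therefore,
\begin{equation}\label{eq:stars}
\E D=P\,\E V+o(1).
\end{equation}

We claim that, for $\alpha=8/3$, $\beta=B(z)$ and $0\le z\le z_1$,
\begin{align}
\frac q{2(1-z)}&<-\ln(1-P)-\rho P,\label{eq:one}\\
\rho+\psi-1-\frac q{1-z}+\rho P&<q'.\label{eq:two}
\end{align}
The left side of \eqref{eq:two} is at most $P-z^2+B-q$, which is less than $P-z^2+z^3/3=q'$. For \eqref{eq:one} it is enough that
\[
G=(1-z)\bigl\{P^2+2P[z^2+B(1-z)]\bigr\}-q>0.
\]
At $\eta=0$, expansion gives $G=z^3U(z)/48$, with
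\[
U(z)=8-83z+271z^2-266z^3+98z^4.
\]
This polynomial is convex on $[0,0.28]$, with $U(0.21)>0.248$ and $-0.75<U'(0.21)<0$. Hence $U>0.195$ there, and $G\ge0.004z^3$. Turning on $\eta$ increases $P$ and $B$. It adds $\eta z+\eta^2/2$ to $q$, and at least $\eta(z-4.5z^2)+0.72\eta^2$ to $(1-z)P^2$. Thus
\[
G\ge0.004z^3-4.5\eta z^2+0.22\eta^2\ge0.22\eta^2-O(\eta^3)>0,
\]
which proves the claim.

By compactness, there is $d>0$, with $2d<\min_{[0,z_1]}q$, such that both inequalities persist with a uniform margin under the following changes: $z\in[-\zeta,z_1]$, $\alpha\in[8/3,\alpha_1]$, $|\beta-B(z)|\le d$, and $q$ replaced by any $r\in[q-d,q]$ on the left of \eqref{eq:two}. Phase 2 starts with $|\beta-B|<d/2$ and $r<q-d$.

As long as $r\le q$ and $|\beta-B|\le d$, inequality \eqref{eq:one} shows that $\lambda$ is bounded below and exceeds the blocking probability. So the marking rule can be carried out. Equation \eqref{eq:stars} then keeps $\beta$ within $d$ of $B$. By \eqref{eq:drift}, \eqref{eq:stars} and \eqref{eq:two}, $r-q(z)$ has negative drift in the strip $[-d,0]$, where no round is free. With overwhelming probability it does not cross this strip. Phase 2 therefore ends with
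\[
r<\varepsilon_3/2,\qquad\beta\le B(0.28)+d<0.006795+0.28\eta+d.
\]

\emph{The last phase.} Again only blocked literals are marked. While $\beta\le0.0068$ we have $\rho+\psi\le0.95$. As in phase 1, $r$ stays below $\varepsilon_3$, and the rounds create $O(\varepsilon_3N)$ stars. The final step adds at most $\zeta'N/2$. With small enough constants, $\beta<0.0068$ at the end, that is, fewer than $bN$ variables are starred.

The free rounds of this phase produce the many assignments. We bias their first choice by looking at the chosen variable only, as myopic algorithms do \cite{AS}, and count outcomes through their probabilities, as in Knuth's estimator \cite{Knu}. Let $k_+$ and $k_-$ be the numbers of successors of the two literals of the root variable, and put $k=k_--k_+$. Start from the positive literal with probability $\frac12(1+\sin\theta k)$, where $\theta=\arccos(15/16)$. Let $I$ be minus the logarithm of the probability of the choice made, and put $I=0$ in other rounds. Since $\E e^{I/2}\le\sqrt2$, concentration applies to $I$ too.

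Up to $o(1)$, we have $\E\cos\theta k=e^{-2\rho(1-\cos\theta)}=e^{-\rho/8}$. Differentiating in $\theta$ shows that the root has $\rho-g$ successors on average, where $g=\rho e^{-\rho/8}\sin\theta$. No literal is blocked in a free round, so
\begin{equation}\label{eq:free}
\E\Delta R\le(\rho+\psi-1)\E V+1-g+o(1).
\end{equation}
A coin with probabilities $(1\pm y)/2$ has entropy at least $\ln2-1+\sqrt{1-y^2}$, because $\operatorname{artanh}y\le y/\sqrt{1-y^2}$ on $[0,1)$. Hence, up to $o(1)$, a free round has
\[
\E I\ge\ln2-1+e^{-\rho/8}\ge\ln2-\rho/8\ge(1-g)\chi(\rho),\qquad\chi(\rho)=\ln2+0.116\rho.
\]
The last inequality follows from $(1-\rho/8)\chi(\rho)\ge\ln2$ on $[0,1]$ and $\sin\theta\,\ln2>0.241$.

Add \eqref{eq:drift} and \eqref{eq:free} over the rounds in one interval of the partition. The total change of $R$ and the number of new stars are $O(\varepsilon_3N)$. So the sum of $1-g$ over the free rounds is at least the sum of $(1-\rho-\psi)V$ over all rounds, minus $O(\varepsilon_3N)$. Put $u(z)=0.0068(1-z)$. Up to an error that the choice of constants makes arbitrarily small, with overwhelming probability $\frac2N\sum I$ is at least
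\begin{align*}
\int_{0.28}^1(z^2-u)\,\chi(1-z^2-u)\,dz
&\ge\ln2\int_{0.28}^1(z^2-u)\,dz+0.116\int_{0.28}^1(z^2-z^4-u)\,dz\\
&\ge0.324253\ln2+0.116\times0.124597>0.2392.
\end{align*}
In particular, $\sum I\ge0.11955N$.

\emph{Counting.} Call a run successful if it obeys this bound and the above bounds on stars. By Markov's inequality, with overwhelming probability the formula is such that a run succeeds with conditional probability at least $1/2$. Fix such a formula. Fix also the labels and the outcome of phases 1 and 2 so that this remains true. Only the biased choices are left. Each successful sequence of choices has probability at most $e^{-0.11955N}$, so there are at least $\frac12e^{0.11955N}$ of them.

Group these runs by the set of variables starred after phase 2, and by the literal visited, if any, on each such variable. For small $\zeta'$ and $\varepsilon_3$ there are at most $e^{0.00004N}$ groups. Two runs visit opposite literals at their first different choice. Runs in one group thus give distinct closed assignments with the same starred set $S$. The largest group has at least $e^{hN}$ members.
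\end{proof}

It remains to lead the actual search into a rich unsatisfiable formula. In \cite{ABM,AM}, unsatisfiability comes from bounds on the threshold line of mixed formulas. Our argument needs no information on that line.

Fix $\alpha\in(8/3,\alpha_1)$ and $\kappa\in(0,1/4)$. An unassigned variable is \emph{idle} if it does not occur in the residual formula. Call a node \emph{regular} if it assigns at most $N/2$ variables, its residual formula is rich, at most a fraction $\kappa$ of its unassigned variables carry a failed literal, and at least a fraction $e^{-10}$ of them are idle.

\begin{lemma}\label{regular}
There is $\delta>0$ such that, with overwhelming probability, every node of the complete tree whose address has at most $2\delta N$ right turns is regular.
\end{lemma}

\begin{proof}
Work in the Poisson model. Choose $\gamma>0$ with $t_0+\gamma<1/2$, so small that a Poisson branching process of mean $\rho_0(t_0+\gamma)$ survives with probability less than $\kappa/4$. The exponential growth rate of the number of addresses in question tends to zero with $\delta$. So it is enough to show that each fixed address carries a non-regular node with probability $e^{-\Omega(N)}$, uniformly in the address.

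First we exclude $T\ge(t_0+\gamma)N$. Follow the address, assigning one variable at a time. A step at depth $t$ creates a Poisson number of unit clauses, of mean $\rho_0(t)+o(1)$. The pending unit clauses lie on independent uniform literals. A step serves at most one of them, and any other lying on the same variable causes a contradiction with probability $1/2$.

On $[t_0+\gamma/2,t_0+\gamma]$ we have $\rho_0\ge1+4c$ for some $c>0$. Let $m=\gamma N/4$. With overwhelming probability, for every $i\in[m,2m]$ that is reached, the first $i$ steps of this interval create at least $(1+3c)i$ unit clauses. The branch survives $cm$ of the coincidences just described with probability at most $2^{-cm}$. If there are fewer, at least $2cm$ unit clauses are pending during each of the last $m$ steps. Each such step then causes a contradiction with probability bounded below. So the branch crosses the interval with probability $e^{-\Omega(N)}$.

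For $T<(t_0+\gamma)N$, Lemma~\ref{local} lets us argue about $\Phi_T$. Richness is Lemma~\ref{rich}. Any ball of fixed radius around a variable is a tree with probability $1-o(1)$, and on a tree propagation is a Poisson branching process of mean $\rho_0(T/N)+o(1)$. Choose $K$ and then $K'$ large. With probability at least $1-2\kappa/3$, the ball of radius $K+1$ is a tree with degrees at most $K'$, and both literals of its centre imply fewer than $K$ literals. Neither literal is then failed.

One clause changes the number of such centres by at most a constant, so this number is exponentially concentrated on the scale $N$. The same holds for idle variables. Their expected fraction is $e^{-3\alpha(1-T/N)}+o(1)\ge e^{-9}+o(1)$.
\end{proof}

The \emph{leftmost path} $\sigma_0,\sigma_1,\ldots$ starts at the root, and goes to the left child if it exists and to the right child otherwise. Its first node with an unsatisfiable residual formula, if any, is the \emph{trap}. No node lies to the left of the trap, and no ancestor of it satisfies $F$. So DPLL visits the trap and the entire complete tree below it.

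\begin{lemma}\label{trap}
W.h.p.\ the trap exists and its address has at most $\delta N$ right turns.
\end{lemma}

\begin{proof}
We work with $F$ itself, as an ordered list of $M$ clauses. Stop the leftmost path at the trap, at a non-regular node, or after $\lfloor\delta N\rfloor$ right turns. A regular satisfiable node has a child, so one of these occurs. By Lemma~\ref{regular}, it suffices to show that $\lfloor\delta N\rfloor$ right turns with no trap are unlikely.

Let $f_jN$ be the number of failed literals at a node $\sigma_j$ before the stop. They lie on distinct variables, since $\sigma_j$ is satisfiable, so $f_j\le1$. Given $F$ and the past, step $j$ turns right with probability at most $f_j$. Its splitting literal $\ell_j$ lies on an idle variable with probability at least $e^{-10}$. Call step $j$ \emph{vulnerable} if $f_j\ge\delta/4$ and $\ell_j$ is on an idle variable.

We apply Azuma's inequality twice, neglecting events of probability $e^{-\Omega(N)}$. First, $\lfloor\delta N\rfloor$ right turns force $\sum f_j\ge\delta N/2$, so that $f_j\ge\delta/4$ at $\delta N/4$ steps or more. Second, there are then at least $e^{-10}\delta N/8$ vulnerable steps.

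Fix the coins, and let $\mathcal B$ be the set of formulas with that many vulnerable steps before the stop. Take $F\in\mathcal B$, a vulnerable step $j$, and two literals $a,a'$ failed at $\sigma_j$. Note that $\sigma_{j+1}=\sigma_j\cup\{\ell_j\}$, and that failed literals are not on idle variables. Insert the clause
\[
C=\bar\ell_j\vee a\vee a'
\]
at any of the $M+1$ positions in the list, and call the result $F'$.

By Lemma~\ref{local}, $\sigma_0,\dots,\sigma_{j+1}$ are nodes for $F'$ at the same addresses. Failed literals remain failed, so these nodes still begin the leftmost path. In $F'$, the node $\sigma_j$ is satisfiable, since we may make $\ell_j$ false. The node $\sigma_{j+1}$ is not, since it needs $a$ or $a'$. So $\sigma_{j+1}$ is the trap of $F'$, which determines $j$. Moreover $C$ is the only clause of $F'$ that contains the variable of $\ell_j$ and is not satisfied by $\sigma_j$. Thus $F'$ determines $F$ and all our choices.

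There are $\Omega(N^3)(M+1)$ choices for each $F$. Writing $n_3=8\binom N3$, we obtain
\[
|\mathcal B|\,\Omega(N^3)\,(M+1)\le n_3^{M+1}.
\]
Hence $\mathcal B$ has probability $|\mathcal B|/n_3^M=O(1/N)$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Condition on $F$ and on the path to the trap of Lemma~\ref{trap}. The coins at and below the trap have not been used. Reveal $k=\lfloor\delta N\rfloor$ generations below it. A regular node has two children with probability at least $1-\kappa$.

We can therefore couple these generations with a branching process that has two offspring with probability $1-\kappa$ and none otherwise. We continue that process artificially below any non-regular node. By Lemma~\ref{regular}, with overwhelming probability all nodes in these generations are regular, and the process is then a subtree of the search tree.

Its extinction probability is $\kappa/(1-\kappa)\le2\kappa$, and its mean offspring exceeds $3/2$. So, with probability at least $1-2\kappa-o(1)$, generation $k$ contains $(3/2)^k$ regular nodes. Their subtrees use independent coins. By Lemma~\ref{tree}, w.h.p.\ one of these subtrees has at least $2^{0.15N}$ nodes, and DPLL visits them all. Since $\kappa$ is arbitrary, (ii) follows.
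\end{proof}

\medskip

To conclude, the peak of typical complexity and the satisfiability transition do not coincide for DPLL-UC on random 3-SAT. Since (i) bounds the complete tree, finding one solution just above $\alpha=8/3$ even costs exponentially more than listing all solutions at $\alpha=4.25$. The trajectory picture of \cite{CM} suggests the reason. A refutation tree is cut short when contradictions become frequent along its trajectory. A trajectory that only grazes the line $\rho_0=1$ makes the formula unsatisfiable while contradictions remain rare, and the tree keeps growing.

The theorem is asymptotic and says nothing about the sizes reached in simulations. We have not estimated $\alpha_1$ or located the true maximum. The proof uses the fresh and uniform choice of the splitting variable, idle variables included. It does not cover a fixed variable order, the pure literal rule, clause learning, or the Generalized Unit Clause rule used in \cite{CM}. For that last rule, the corresponding place to look is just above $\alpha\simeq3.003$.

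\bigskip
\begin{center}
{\large TABLE}
\medskip

\begin{tabular}{|l|r|}
\hline
Term & Upper bound\\
\hline
$\ln2$ & $0.69315$\\
$-\frac32\alpha\,\E L$ & $-2.50481$\\
$-2\alpha\,\E\ln(1-w\mu_1\mu_2\mu_3)$ & $1.43826$\\
$\E Y^2/(2\pi)$ & $0.21151$\\
$(1-\E\cos Y)/\sinh(\pi/2)$ & $0.20603$\\
$(1-\E\cos2Y)/(2\sinh\pi)$ & $0.03906$\\
$\sum_{k\ge3}1/(k\sinh(\pi k/2))$ & $0.00712$\\
\hline
Sum & $0.09032$\\
\hline
\end{tabular}
\end{center}

\noindent{\bf Table 1:} The bound \eqref{eq:RS} at $\alpha=4.25$, evaluated with \eqref{eq:cosh}. The variable $L$ takes the values $-\ln0.278945$, $-\ln0.872755$ and $-\ln0.977545$ with probabilities $\frac14$, $\frac12$ and $\frac14$. For $k\ge3$ we use $\E\cos kY\ge0$.

\end{document}
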